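\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\RA}{\mathrm{RA}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{The Least Sampling Risk That Preserves\\ a Policy Learner's Welfare}}
\author{Claude}
\date{Autonomous unpublished manuscript}

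\begin{document}
\maketitle

\begin{abstract}
A learned policy can be good on average and still vary widely from one experiment to the next. Policy-vote bagging limits this sampling risk by training a base learner on $m$ of the $n$ observations at a time. Its worst-case welfare variance has order $m/n$, so low risk calls for small subsamples and a less accurate learner. We ask whether the sacrifice is necessary. Suppose that outcomes are bounded, propensities are known and satisfy overlap, and an observation has density at most $e^b$ with respect to a known reference distribution. We show that any base learner trained on a fixed proper fraction of the sample can be wrapped so that, in every such population, expected welfare falls by at most $n^{-2}$ and welfare variance is $O\{(b+\log n)/n\}$. The same wrapper has a sub-Gaussian lower tail and a guarantee under every CARA utility. For binary outcomes and a uniform reference, we prove matching lower bounds. If the wrapper may call the learner $M\geq n$ times, and if $m$ and $bm/(n\log n)$ exceed a universal constant, then the least worst-case variance has order
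\[
\min\left\{\frac mn,\ \frac{bm}{(n-m)\min(n-m,\log M)}\right\}.
\]
\end{abstract}

\section{Introduction}

An experiment is usually run once, and the policy learned from it is the one that gets adopted. A researcher who selects a learning algorithm therefore accepts a lottery over welfare. \citet{bos} propose to judge algorithms by both the mean and the variance of this lottery. They also give a general way to lower the variance. Their policy-vote bagging trains a base learner on subsamples of size $m$, drawn from $n$ observations, and averages the resulting policies. It keeps the expected welfare of the base learner and multiplies its variance by at most $m/n$. The reduction is large only if each fit sees a small share of the data, so reliability is paid for with accuracy.

That analysis leaves open whether the payment is necessary. Its variance lower bound concerns bagging itself, and its lower bound over all algorithms comes from expected regret alone. We pose the question for an arbitrary base learner. Among all algorithms that match this learner's expected welfare in every population, how small can welfare variance be?

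Our first contribution is to show that the variance can be nearly parametric, however complex or unstable the learner. We consider experiments with bounded outcomes, overlap, and known propensities. We also suppose that an observation has density at most $e^b$ with respect to a known reference distribution. This condition is automatic for data recorded with finite precision, with $b$ proportional to the length of a record. For $m=n/2$, our procedure loses at most $n^{-2}$ in expected welfare and has variance $O\{(b+\log n)/n\}$. Bagging guarantees only a constant at this bag size. The result needs no margin condition, no bound on the policy class, and no knowledge of the learner's accuracy.

The procedure, which we call leveled bagging, repairs unlucky samples. A sample on which the learner does badly is usually close to an input on which it does well. One reaches that input by choosing the right subsample and overwriting some records with reference draws, and held-out data reveal which choices work. The difficulty is that the welfare obtained by searching is itself random. We construct a welfare target with three properties: the search can nearly reach it, bagging does not much exceed it, and it varies little across experiments. The final policy moves from the bagged policy toward the searched one until it meets the target.

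Our second contribution is to determine the least possible variance, up to constants, in a model with one covariate and a binary outcome. If $m$ is a fixed proper fraction of $n$ and $b\geq1$, it is $\min\{1,(b+\log n)/n\}$. If $m$ and $bm/(n\log n)$ exceed a universal constant, we obtain the rate for every $m<n$ and every budget of $M\geq n$ calls to the learner. It is the expression in the abstract. In that range, bagging is rate optimal when the budget is polynomial, and also when $b\geq n$. With short records and an exponential budget, it is far from optimal. Our procedure is thus a benchmark rather than a practical method. It shows that, for short records, the worst-case need for small bags comes from limited computation and not from limited data.

\subsection{Related work}

Statistical treatment choice commonly ranks algorithms by expected regret \citep{manski,kt}. Aversion to the sampling lottery is studied by \citet{mt} and \citet{klq}. \citet{besbes} derive minimax rates under sampling-risk aversion in the newsvendor problem. We take the criterion, and the goal of stabilizing an arbitrary policy learner, from \citet{bos}. Their bounds are the closest antecedent of ours.

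Several general methods make a learner more reliable. Bagging stabilizes its predictions \citep{breiman,soloff}. Confidence boosting trains on about $\log(1/\delta)$ disjoint blocks and selects among the results, to reach failure probability $\delta$ \citep{schapire,yuan}. \citet{qian} vote among subsampled models and obtain tails that decay exponentially in $n/m$. These tail guarantees need no reference distribution, but they require $m$ to be small relative to $n$. Ours does not.

Work on differential privacy also studies wrappers for black-box functions \citep{linder}. In particular, \citet{steinke} nearly characterize a tradeoff between withheld observations and calls to the function. Their accuracy guarantee assumes that the statistic is already concentrated, whereas concentration is what we must produce. Charging for altered records in order to obtain a Lipschitz function is a familiar idea in that literature \citep{asi}.

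Our proofs draw on several other sources. That most samples lie near any set of non-negligible probability is the blowing-up lemma of \citet{agk}. \citet{liu} sharpen that method using a dominating measure and reverse hypercontractivity \citep{mos}. Our Lemma~\ref{lem:reverse} is an analogue of the latter for subsampling. We analyze exponential weights as in PAC-Bayesian theory \citep{catoni}, and we test against a baseline as in \citet{thomas}. The lower bounds use a Cram\'er--Rao argument, in the spirit of \citet{dsh}.

Section~\ref{sec:setting} states the problem. Section~\ref{sec:method} constructs leveled bagging, and Section~\ref{sec:main} gives its guarantees. Section~\ref{sec:lower} shows that they are sharp. Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendices.

\section{Welfare-preserving wrappers}\label{sec:setting}

This section describes the experiment and says what it means to preserve a learner's welfare. Throughout, $C$ denotes a universal constant whose value may change. Constants hidden by $\lesssim$ and $\asymp$ are universal unless stated otherwise.

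\subsection{Data setting}

The researcher sees $n$ independent observations $S_i=(X_i,D_i,Y_i)$ with law $P$ on a space $\cS$. Here $Y_i=Y_i(D_i)$, and $\tau(x)=\E\{Y(1)-Y(0)\mid X=x\}$. A policy $G$ is a measurable map from covariates to treatment probabilities.

\begin{assumption}[Experiment]\label{ass:exp}
Treatment is independent of the potential outcomes given $X$, with known propensity $e(X)\in(0,1)$. The score
$\widetilde Y=DY/e(X)-(1-D)Y/\{1-e(X)\}$ satisfies $|\widetilde Y|\leq1$ on $\cS$.
\end{assumption}

With bounded outcomes and overlap, the bound of one is a choice of units. We maintain Assumption~\ref{ass:exp} throughout. We measure welfare relative to assignment by a fair coin, which affects neither regret nor variance:
\[
W(G)=\E[\tau(X)\{G(X)-\tfrac12\}]=\E[\widetilde Y\{G(X)-\tfrac12\}]\in[-\tfrac12,\tfrac12].
\]
Oracle welfare is $W^\star=\sup_GW(G)$.

The second assumption limits how surprising a single record can be.

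\begin{assumption}[Reference distribution]\label{ass:ref}
The researcher specifies a probability measure $\nu$ on $\cS$ and a number $b\geq0$. There is a measurable set $\Omega$, not necessarily known, with $P(\Omega)\geq1-n^{-2}$ and $P(\,\cdot\cap\Omega)\leq e^b\nu(\cdot)$.
\end{assumption}

\begin{example}[Finite precision and continuous data]
If $\cS$ is finite and $\nu$ is uniform, every population satisfies Assumption~\ref{ass:ref} with $b=\log|\cS|$. For general $\cS$, a density bound $\mathrm dP/\mathrm d\nu\leq c$ gives $b=\log c$. By Markov's inequality, the weaker condition $\int(\mathrm dP/\mathrm d\nu)^2\dd\nu\leq c$ gives $b=\log c+2\log n$.
\end{example}

\subsection{The researcher's problem}

A \emph{base learner} $A$ maps $s\in\cS^m$ to a policy $A(s)$, where $m<n$. It is jointly measurable in $s$ and the covariate, and symmetric in the records of $s$. Averaging over orderings and random seeds puts any learner in this form without changing its expected welfare. Write
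\[
w_A=\E[W\{A(S_1,\ldots,S_m)\}],\qquad R(A)=W^\star-w_A.
\]

A \emph{wrapper} turns each base learner $A$ into an algorithm $A'$ that uses all $n$ observations. It may randomize, and it may call $A$ on any inputs in $\cS^m$, chosen adaptively. It has budget $M$ if it never makes more than $M$ calls. The value $M=\infty$ permits complete knowledge of $A$. Let $Z_{A'}$ be the welfare of the policy that $A'$ returns. Following \citet{bos}, define regret, risk-aware regret, and the CARA certainty equivalent by
\[
R(A')=W^\star-\E Z_{A'},\quad
R_{\RA}(A')=R(A')+\rho\V(Z_{A'}),\quad
\CE_\gamma(A')=-\tfrac1\gamma\log\E e^{-\gamma Z_{A'}}.
\]

\begin{definition}[Welfare preservation]\label{def:preserve}
A wrapper \emph{preserves welfare} on a class of populations if $R(A')\leq R(A)+n^{-2}$ for every base learner and every population in the class.
\end{definition}

The comparison is made one population at a time. A learner that adapts to smoothness, sparsity, or a margin condition keeps that advantage after wrapping.

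Bagging preserves welfare exactly. With $M$ independent uniform bags, the variance bound for $U$-statistics and the law of total variance give
\begin{equation}\label{eq:bag}
\V(Z_{A'})\leq\frac14\left(\frac mn+\frac1M\right);
\end{equation}
see the proof of Corollary~3 in \citet{bos}. This is the bound we seek to improve.

\section{Leveled bagging}\label{sec:method}

The procedure has three parts: a search for a better policy, a welfare target, and a calibration step. We define them in that order and then state the properties of the target.

\subsection{Construction}

Suppose $n-m\geq3$, and let $v=\lfloor(n-m)/3\rfloor$. The first $N=m+v$ observations form the \emph{fitting sample}. The next two blocks of $v$ observations form the \emph{scoring sample} and the \emph{calibration sample}. Write $\widehat W_1(G)$ and $\widehat W_2(G)$ for the averages of $\widetilde Y\{G(X)-1/2\}$ over these two blocks. Let $\E_I$ average over all size-$m$ subsets $I$ of $\{1,\ldots,N\}$. The baseline is the bagged policy $\overline G=\E_IA(S_I)$.

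A search depth $r\in[1,v]$ governs the computational cost. The choice $r=v$ gives the best guarantee. Set
\begin{equation}\label{eq:sigma}
\bar b=b+5\log n,\qquad
\sigma^2=\frac{4\log n}{v}+\frac{\bar b\,m}{vr}.
\end{equation}
If $\sigma\geq1$, the procedure returns $\overline G$. For the rest of this section, suppose $\sigma<1$. Let $K$ be the least integer with $2^K\sigma\geq1$, and for $k=0,\ldots,K$ put
\[
t_k=2^kr\sigma,\qquad \eta_k=t_k/\bar b.
\]

\paragraph{Search.}
Each input $z\in\cS^m$ receives the score $f(z)=\widehat W_1\{A(z)\}$. For $s\in\cS^m$ and $J\subseteq\{1,\ldots,m\}$, let $\Lambda_J(s)$ be the product measure whose $i$th factor is $\nu$ if $i\in J$, and $\delta_{s_i}+n^{-2}\nu$ otherwise. It overwrites the records in $J$ and gives a small weight to overwriting any other record. Its total mass lies in $[1,e^{1/n}]$. With $\Lambda=\E_I\Lambda_\emptyset(S_I)$, define the weighted votes
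\begin{equation}\label{eq:votes}
\widehat G_k=\frac{\int A(z)e^{t_kf(z)}\,\Lambda(\mathrm dz)}{\int e^{t_kf(z)}\,\Lambda(\mathrm dz)}.
\end{equation}
A larger $k$ searches harder and overfits the scoring sample more.

\paragraph{Target.}
The \emph{repaired value} of a bag $s$ at level $k$ is
\begin{equation}\label{eq:F}
F_k(s)=\min_{k\leq j\leq K}\ \min_J\ \frac1{t_j}
\left\{\log\int e^{t_jf}\dd\Lambda_J(s)+|J|(b+3\log n)\right\}.
\end{equation}
The integral credits the bag for good inputs near it. The minimum over $J$ withdraws credit that rests on a few irreplaceable records. The minimum over $j$ makes the values increase with $k$. We aggregate first over bags and then over levels:
\begin{equation}\label{eq:T}
T_k=\frac1{\eta_k}\log\E_Ie^{\eta_kF_k(S_I)},\qquad
T=\sigma\log\sum_{k=0}^K\exp\left(\frac{T_k}{\sigma}-2^k\right).
\end{equation}
The number $T$ is the target. The weights $\omega_k=\exp\{(T_k-T)/\sigma-2^k\}$ sum to one, and the searched policy is $\widehat G=\sum_k\omega_k\widehat G_k$.

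\paragraph{Calibration.}
Let $a_0=\widehat W_2(\overline G)$ and $a_1=\widehat W_2(\widehat G)$. If $a_1-a_0\leq\sigma$, set $\lambda=0$. Otherwise, let $\lambda$ be the point of $[0,1]$ nearest to $(T-a_0)/(a_1-a_0)$. Leveled bagging, denoted $A^+$, returns
\[
G^+=\overline G+\lambda(\widehat G-\overline G).
\]
It leaves the baseline only on clear evidence of an improvement. It stops at the target because variance penalizes good luck as well as bad luck.

\subsection{Properties of the target}

Repair makes the value of a bag insensitive to any one record, and it rarely lowers that value.

\begin{lemma}[Repaired values]\label{lem:repair}
Fix the scoring sample. The functions $F_k$ are symmetric, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $-1/2\leq F_0\leq\cdots\leq F_K\leq1$.
\item Changing one record changes $F_k$ by at most $1/\eta_k$.
\item Under Assumption~\ref{ass:ref}, $P^m\{s:F_0(s)<f(s)\}\leq3/n$.
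\end{enumerate}
\end{lemma}

The penalty $2^k$ in \eqref{eq:T} covers overfitting at level $k$, so the target is within reach.

\begin{lemma}[The target is attainable]\label{lem:attain}
For every $u\geq0$,
$\Pp\{T-W(\widehat G)>2\sigma+u\}\leq e^{-2vu^2}$.
\end{lemma}

The main step is to show that the target barely depends on which sample was drawn.

\begin{lemma}[The target is concentrated and high]\label{lem:target}
In every population, $\V(T)\leq C\sigma^2$. Under Assumption~\ref{ass:ref}, for every $x\geq1$,
\[
\E[\{W(\overline G)-T\}_+^2]\leq C\sigma^2,\qquad
\Pp(T<w_A-C\sigma\sqrt x)\leq2e^{-x}.
\]
\end{lemma}

The variance bound does not come from worst-case stability. One observation may move $T$ by an amount of order $\sigma$, and adding $n$ such bounds would be useless. We show instead that few observations can be influential at once. Many influential observations would require the exponential weights over bags to be far from uniform. But then the next level would have a much larger value, so the current level would receive little weight.

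\section{Low sampling risk without small bags}\label{sec:main}

This section states the guarantees for leveled bagging and translates them into the researcher's preferences.

\subsection{Main result}

\begin{theorem}[Leveled bagging]\label{thm:main}
Suppose Assumption~\ref{ass:exp} holds and $1\leq m\leq n-3$. Let $A$ be any base learner, let $r\in[1,v]$, and define $\sigma$ by \eqref{eq:sigma}.
\begin{enumerate}[label=(\roman*)]
\item In every population, $W(G^+)\geq W(\overline G)$ with probability at least $1-n^{-2}$. Hence $R(A^+)\leq R(A)+n^{-2}$.
\item Under Assumption~\ref{ass:ref}, $\V\{W(G^+)\}\leq C\sigma^2$.
\item Under Assumption~\ref{ass:ref}, $\Pp\{W(G^+)<w_A-C\sigma\sqrt x\}\leq e^{-x}$ for every $x\geq1$.
\end{enumerate}
If one can draw from $\nu$, the same conclusions hold for a Monte Carlo version that makes at most $(ne^r)^C$ calls to $A$. In that version, $\overline G$ averages finitely many independent uniform bags.
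\end{theorem}

At full depth, the variance bound is
\[
\V\{W(G^+)\}\lesssim\frac{\log n}{n-m}+\frac{(b+\log n)m}{(n-m)^2}.
\]
No feature of the base learner appears in it. If $b=O(\log n)$, a learner trained on half of the data receives, up to a logarithm, the guarantee that \eqref{eq:bag} gives to a learner trained on one observation. Part~(i) does not use the reference distribution. A poor choice of $\nu$ can therefore forfeit the reduction in risk, but it cannot cost more than $n^{-2}$ in expected welfare.

\subsection{Consequences for risk-averse researchers}

The construction does not depend on the researcher's attitude toward risk. The following bounds all concern the same algorithm.

\begin{corollary}[Utility guarantees]\label{cor:utility}
In the setting of Theorem~\ref{thm:main}, every increasing concave $\psi:[-1/2,1/2]\to\mathbb R$ satisfies
\[
\E\psi\{W(G^+)\}\geq\E\psi[W\{A(S_1,\ldots,S_m)\}]-n^{-2}\{\psi(\tfrac12)-\psi(-\tfrac12)\}.
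\]
Under Assumption~\ref{ass:ref}, for all $\rho\geq0$ and $\gamma>0$,
\[
R_{\RA}(A^+)\leq R(A)+n^{-2}+C\rho\sigma^2,\qquad
W^\star-\CE_\gamma(A^+)\leq R(A)+n^{-2}+C\gamma\sigma^2.
\]
\end{corollary}

\begin{example}[Nonparametric CATE learners]
Suppose $A$ treats when a CATE estimate is nonnegative, the estimate has mean-squared error $O(m^{-\alpha})$ with $0<\alpha<1$, and $\Pp\{0<|\tau(X)|\leq t\}=O(t^\kappa)$. Theorems~2 and~3 of \citet{bos} show that the worst-case risk-aware regret of complete bagging has order
\[
m^{-\frac{\alpha(\kappa+1)}{\kappa+2}}+\rho\,\frac{m^{1-\alpha}}n,
\]
where the first term bounds $R(A)$. Under Assumptions~\ref{ass:exp} and~\ref{ass:ref}, leveled bagging with $m=\lfloor n/2\rfloor$ and $r=v$ gives
\[
R_{\RA}(A^+)\lesssim n^{-\frac{\alpha(\kappa+1)}{\kappa+2}}+\rho\,\frac{b+\log n}n,
\]
with constants depending on the error and margin bounds. For $b=O(\log n)$, this combines the regret rate of the largest bags with nearly the variance rate of the smallest.
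\end{example}

\begin{remark}[Constraints]
The policy $G^+$ is a mixture of policies returned by $A$. If all of them satisfy a given linear capacity or budget constraint, so does $G^+$.
\end{remark}

\section{Lower bounds and sharp rates}\label{sec:lower}

Theorem~\ref{thm:main} uses spare observations, a reference distribution, and many calls to the learner. We now show that each is needed, in the amounts that the theorem requires.

A simple model suffices. Let $\cS=[0,1)\times\{0,1\}\times\{-1/2,1/2\}$, let the propensity be one half, and let $\nu$ be uniform on $\cS$. Write $\cP_b$ for the populations with $P\leq e^b\nu$. Define
\[
\cV(n,m,b,M)=\inf\ \sup_A\ \sup_{P\in\cP_b}\V_P(Z_{A'}),
\]
where the infimum is over wrappers with budget $M$ that preserve welfare on $\cP_b$.

\begin{theorem}[The least sampling risk]\label{thm:sharp}
There is a universal constant $C_0$ such that the following hold whenever $C_0\leq m<n$.
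\begin{enumerate}[label=(\roman*)]
\item If $bm\geq C_0\,n\log n$ and $n\leq M\leq\infty$, then
\[
\cV(n,m,b,M)\asymp
\min\left\{\frac mn,\ \frac{bm}{(n-m)\min(n-m,\log M)}\right\}.
\]
The lower bound remains true if the tolerance $n^{-2}$ in Definition~\ref{def:preserve} is raised to $1/16$.
\item If $b\geq1$ and $\varepsilon n\leq m\leq(1-\varepsilon)n$ for some $\varepsilon>0$, then
\[
\cV(n,m,b,\infty)\asymp\min\left\{1,\frac{b+\log n}{n}\right\},
\]
with constants depending only on $\varepsilon$.
\end{enumerate}
\end{theorem}

Three consequences hold in the range of part~(i). First, take $m\geq n/2$ and unlimited computation. Worst-case sampling risk can be made to vanish if and only if $(n-m)/\sqrt{bn}\to\infty$. With short records, the base learner can therefore use almost the whole experiment.

Second, when $b\geq n$, no wrapper improves on the order $m/n$. Bagging is thus rate optimal among all wrappers when populations are unrestricted, and Assumption~\ref{ass:ref} cannot be dropped from Theorem~\ref{thm:main}.

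Third, bagging is rate optimal whenever $\log M\lesssim b$, which includes polynomial budgets. For $m=n/2$, the least variance then falls as $b/\log M$ until it reaches $b/n$. If $b$ is small relative to $n$, reaching that floor takes exponentially many calls.

The lower bounds share one mechanism. Some units carry clues that the base learner can use. As their population share rises, the learner goes from failure to success, and a welfare-preserving wrapper must follow. The share is measured with sampling error, so a steep response creates variance. A wrapper can flatten the response only by succeeding with fewer clues than the learner needs. The proofs bound how many missing clues it can replace.

\section{Discussion}\label{sec:discussion}

Under a reference distribution with small $b$, the expected welfare of any learner trained on half of the sample is compatible with nearly parametric sampling risk. The complexity of the learning problem determines regret, but it need not determine how much welfare varies across experiments. In the range of Theorem~\ref{thm:sharp}(i), the worst-case case for small bags rests on long records or limited computation.

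Several questions remain. We have not optimized constants, and we assume bounded scores and known propensities. The sharp dependence on the budget is established only when $bm\gtrsim n\log n$. Finally, the lower bounds use artificial learners. For forests, kernels, and other structured methods, a comparable reduction in risk may be available in polynomial time.

\appendix

\section{Proofs for Section 3}

In this appendix, $\sigma<1$ and $n\geq4$. The definitions give
\[
v\sigma^2\geq4,\qquad K+1\leq n,\qquad r\leq t_K<2r,\qquad \eta_k\leq t_k,\qquad \frac{m}{v\eta_0}\leq\sigma.
\]

\subsection{Repair and attainability}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Symmetry is inherited from $f$. We take the three claims in turn.
\begin{enumerate}
\item Since $f\geq-1/2$ and each $\Lambda_J(s)$ has mass at least one, $F_0\geq-1/2$. Monotonicity in $k$ is immediate. Taking $J=\emptyset$ gives $F_K\leq1/2+1/(nt_K)\leq1$.

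\item Let $s$ and $s'$ differ only in record $i$. For any $J$, put $J'=J\cup\{i\}$. As measures,
\[
\Lambda_{J'}(s')=\Lambda_{J'}(s)\leq n^2\Lambda_J(s).
\]
Passing from $(s,J)$ to $(s',J')$ therefore raises the braces in \eqref{eq:F} by at most $2\log n+b+3\log n=\bar b$. Since $t_j\geq t_k$ for $j\geq k$, we get $F_k(s')\leq F_k(s)+1/\eta_k$. The roles of $s$ and $s'$ can be exchanged.

\item The measure $\Lambda_J(s)$ dominates the law that keeps $s_{-J}$ and draws the records in $J$ from $\nu$. Thus $F_0(s)<f(s)$ implies that, for some $j$ and some nonempty $J$,
\[
e^{t_jf(s)}>(e^bn^3)^{|J|}\int e^{t_jf(s_{-J},z_J)}\,\nu^J(\mathrm dz_J).
\]
Fix $j$, $J$, and $s_{-J}$. By Markov's inequality, the set of $s_J$ satisfying this inequality has $\nu^J$-measure at most $(e^bn^3)^{-|J|}$. Its intersection with $\Omega^J$ has $P^J$-measure at most $n^{-3|J|}$. A union bound gives
\[
P^m(F_0<f)\leq mn^{-2}+(K+1)\{(1+n^{-3})^m-1\}\leq3/n.\qedhere
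\]
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attain}]
Condition on the fitting sample, so that $\Lambda$ is fixed. Let $\Lambda^0$ be $\Lambda$ normalized to have mass one.
\begin{enumerate}
\item We compare each $T_k$ with the welfare of $\widehat G_k$. Jensen's inequality and $\eta_k\leq t_k$ give $e^{t_kT_k}\leq\E_Ie^{t_kF_k(S_I)}$. Taking $j=k$ and $J=\emptyset$ in \eqref{eq:F} bounds this by $\int e^{t_kf}\dd\Lambda$. Put $\zeta(z)=f(z)-W\{A(z)\}$. Welfare is affine, so Jensen's inequality under the weights in \eqref{eq:votes} yields
\[
\int e^{t_k\zeta}\dd\Lambda\geq e^{-t_kW(\widehat G_k)}\int e^{t_kf}\dd\Lambda
\geq e^{t_k\{T_k-W(\widehat G_k)\}}.
\]
Normalizing $\Lambda$ costs at most $1/(nt_k)\leq\sigma$. Hence
\[
T_k-W(\widehat G_k)\leq\sigma+\xi_k,\qquad
\xi_k=\frac1{t_k}\log\int e^{t_k\zeta}\dd\Lambda^0.
\]

\item We bound all the $\xi_k$ together. For fixed $z$, $\zeta(z)$ is a centered average of $v$ independent variables, each with range at most one. For $h\geq t_k$, Jensen's inequality and Hoeffding's lemma give
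$\E e^{h\xi_k}\leq\int\E e^{h\zeta}\dd\Lambda^0\leq e^{h^2/(8v)}$.
Take $y=2^{k-1}\sigma+u$ and $h=4vy\geq t_k$. Then
\[
\Pp(\xi_k>y)\leq e^{-2vy^2}\leq e^{-2\cdot4^k}e^{-2vu^2}.
\]
These bounds sum to at most $e^{-2vu^2}$.

\item Suppose that $\xi_k\leq2^{k-1}\sigma+u$ for all $k$. The definition of $\omega_k$ gives
\begin{align*}
T&=\sum_k\omega_k(T_k-2^k\sigma-\sigma\log\omega_k)\\
&\leq W(\widehat G)+\sigma+u+\sigma\sum_k\omega_k\log\frac{e^{-2^{k-1}}}{\omega_k}.
\end{align*}
By Jensen's inequality, the last sum is at most $\log\sum_{k\geq0}e^{-2^{k-1}}\leq1$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Two inequalities for bags}

The first inequality bounds the total influence of the observations by a divergence.

\begin{lemma}[Influence and divergence]\label{lem:influence}
Let $g$ be a real function on the size-$m$ subsets of $\{1,\ldots,m+v\}$ that changes by at most one when one element is exchanged. Put
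\[
\Phi=\log\E_Ie^{g},\qquad \Phi_i=\log\E_I(e^g\mid i\notin I),\qquad
\KL=\E_I\{(g-\Phi)e^{g-\Phi}\}.
\]
Then $|\Phi-\Phi_i|\leq2m/v$ and $\sum_i(\Phi-\Phi_i)^2\leq33(m/v)\KL$.
\end{lemma}

\begin{proof}
Let $\theta=m/(m+v)$. Let $\pi_i$ be the probability that $i\in I$ under the tilted law with density $e^{g-\Phi}$. Let $\KL_i$ be the Kullback--Leibler divergence of $\operatorname{Bernoulli}(\pi_i)$ from $\operatorname{Bernoulli}(\theta)$.
\begin{enumerate}
\item We show that $\sum_i\KL_i\leq2\KL$. This is a version of the subadditivity inequality of \citet{cll}, and it has a short proof. The numbers $\pi_i/\theta$ average to one, so Maclaurin's inequality gives $\E_I\prod_{i\in I}(\pi_i/\theta)\leq1$. The variational formula for divergence, applied to the logarithm of this product, gives $\sum_i\pi_i\log(\pi_i/\theta)\leq\KL$. The same argument for the complement of $I$ gives $\sum_i(1-\pi_i)\log\{(1-\pi_i)/(1-\theta)\}\leq\KL$. Add the two bounds.

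\item We compare $\Phi-\Phi_i$ with $\KL_i$. Let $u=\log\E_I(e^g\mid i\in I)-\Phi_i$. Exchanging $i$ for a uniform element outside $I$ couples the two conditional laws of $I$, so $|u|\leq1$. With $\chi(t)=\log(1-\theta+\theta e^t)$, we have
\[
\Phi-\Phi_i=\chi(u),\qquad \pi_i=\chi'(u),\qquad
\KL_i=u\chi'(u)-\chi(u)=\int_0^ut\chi''(t)\dd t.
\]
On $[-1,1]$, $\chi''\geq\theta(1-\theta)/e$. Thus $\KL_i\geq\theta(1-\theta)u^2/(2e)$. Also $\theta u\leq\chi(u)\leq\theta(e^u-1)$, so $|\chi(u)|\leq(e-1)\theta|u|\leq2m/v$. It follows that
\[
(\Phi-\Phi_i)^2\leq2e(e-1)^2\frac mv\KL_i.
\]
Sum over $i$, and use Step~1 and $4e(e-1)^2<33$.\qedhere
\end{enumerate}
\end{proof}

The second inequality says that an exponential average over bags rarely falls far below the population mean.

\begin{lemma}[Negative moments]\label{lem:reverse}
Let $g:\cS^m\to\mathbb R$ be bounded, measurable, and symmetric, and suppose that changing one record changes $g$ by at most one. With $q=v/(33m)$,
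\[
\E\left[\{\E_Ie^{g(S_I)}\}^{-q}\right]\leq\exp\left(-q\int g\dd P^m\right).
\]
\end{lemma}

\begin{proof}
We use the modified logarithmic Sobolev inequality \citep[Theorem~6.6]{blm}. Let $Z$ be a bounded function of independent variables, let $Z_i$ be bounded and not depend on the $i$th variable, and let $\phi(y)=e^y-1-y$. Then
\[
\E(Ze^Z)-\E e^Z\log\E e^Z\leq\sum_i\E\{e^Z\phi(Z_i-Z)\}.
\]
For $0<t\leq1$, let $\Phi(t)$ and $\Phi_i(t)$ be the quantities of Lemma~\ref{lem:influence} for $I\mapsto tg(S_I)$. The corresponding divergence is $t\Phi'(t)-\Phi(t)$. Take $Z=-q\Phi(t)$ and $Z_i=-q\Phi_i(t)$. Then $|Z-Z_i|\leq1$, and $\phi(y)\leq y^2$ on $[-1,1]$. Lemma~\ref{lem:influence} gives
\[
\sum_i\phi(Z_i-Z)\leq q\{t\Phi'(t)-\Phi(t)\}.
\]
Let $\Psi(t)=\log\E e^{-q\Phi(t)}$, and let $\E^*$ denote expectation under the density proportional to $e^Z$. Dividing the logarithmic Sobolev inequality by $\E e^Z$ yields
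\[
-q\E^*\Phi(t)-\Psi(t)\leq qt\,\E^*\Phi'(t)-q\E^*\Phi(t).
\]
Since $\Psi'(t)=-q\E^*\Phi'(t)$, this says that $t\Psi'(t)\leq\Psi(t)$. Thus $\Psi(t)/t$ is nonincreasing, and $\Psi(1)\leq\Psi'(0)=-q\int g\dd P^m$.
\end{proof}

\subsection{Concentration of the target}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
By Lemma~\ref{lem:repair}(ii), both preceding lemmas apply to $g=\eta_kF_k$ when the scoring sample is fixed. Write $\KL^{(k)}$ for the divergence at level $k$.
\begin{enumerate}
\item We bound the weighted divergences. For $k<K$, use Jensen's inequality under the tilted law, then $F_k\leq F_{k+1}$ and $\eta_{k+1}=2\eta_k$:
\[
\KL^{(k)}\leq\log\E_Ie^{2\eta_k\{F_k(S_I)-T_k\}}\leq2\eta_k(T_{k+1}-T_k).
\]
Now $T_{k+1}-T_k=\sigma\{2^k+\log(\omega_{k+1}/\omega_k)\}$ and $\eta_k=2^kr\sigma/\bar b$. Since $\log y\leq y$,
\[
\omega_k\KL^{(k)}/\eta_k^2\leq(2\bar b/r)(\omega_k+\omega_{k+1}).
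\]
At the top level, Lemma~\ref{lem:repair}(i) gives $\KL^{(K)}\leq2\eta_K$, so $\KL^{(K)}/\eta_K^2\leq2\bar b/r$. Summing,
\begin{equation}\label{eq:KLsum}
\sum_k\omega_k\KL^{(k)}/\eta_k^2\leq4\bar b/r.
\end{equation}

\item We bound the influence of the fitting sample. For $i\leq N$, define $T_k^{(i)}$ and $T^{(i)}$ as in \eqref{eq:T}, but average only over bags that omit $i$. They do not depend on $S_i$. Put $d_{ik}=T_k-T_k^{(i)}$. Lemma~\ref{lem:influence} gives
\[
|d_{ik}|\leq\frac{2m}{v\eta_k}\leq2\sigma,\qquad
\sum_id_{ik}^2\leq33\,\frac mv\,\frac{\KL^{(k)}}{\eta_k^2}.
\]
We have $T^{(i)}-T=\sigma\log\sum_k\omega_ke^{-d_{ik}/\sigma}$. Jensen's inequality bounds this below by $-\sum_k\omega_k|d_{ik}|$. The inequality $e^y\leq1+4y$ on $[0,2]$ bounds it above by $4\sum_k\omega_k|d_{ik}|$. By Cauchy--Schwarz and \eqref{eq:KLsum}, for every realization of the data,
\[
\sum_{i\leq N}(T-T^{(i)})^2\leq16\sum_k\omega_k\sum_id_{ik}^2
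\leq C\frac{\bar bm}{vr}\leq C\sigma^2.
\]

\item We deduce the variance bound. Changing one scoring observation changes $f$ by at most $1/v$, uniformly. The map $f\mapsto T$ is monotone and commutes with adding a constant, so $T$ also changes by at most $1/v$. The Efron--Stein inequality bounds $\V(T)$ by the sum of the expected conditional variances given all other observations. For a fitting observation, that term is at most $\E(T-T^{(i)})^2$. Hence $\V(T)\leq C\sigma^2+1/v\leq C\sigma^2$.

\item We compare the target with bagging, now using Assumption~\ref{ass:ref}. By \eqref{eq:T} and Jensen's inequality, $T\geq\E_IF_0(S_I)-\sigma$. Also $\E_If(S_I)=\widehat W_1(\overline G)$ and $f-F_0\leq1$. Therefore
\[
\{W(\overline G)-T\}_+\leq\sigma+|W(\overline G)-\widehat W_1(\overline G)|+\E_I\1\{F_0(S_I)<f(S_I)\}.
\]
The second term has second moment at most $1/(4v)$. By Jensen's inequality and Lemma~\ref{lem:repair}(iii), the third has second moment at most $3/n$. Both bounds are at most $\sigma^2$.

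\item We bound the lower tail. Let $k$ be the least integer with $4^k\geq33x$, so that $2^k\leq12\sqrt x$. If $k>K$, then $12\sigma\sqrt x\geq1$, and the claim follows from $w_A-T\leq1+\sigma$. Otherwise, condition on the scoring sample. Lemma~\ref{lem:reverse} and Markov's inequality give
\[
\Pp\left(T_k<\int F_k\dd P^m-2^k\sigma\right)
\leq e^{-q\eta_k2^k\sigma}\leq e^{-4^k/33}\leq e^{-x}.
\]
The nonrandom policy $G_P=\int A(s)\,P^m(\mathrm ds)$ has welfare $w_A$. Lemma~\ref{lem:repair} gives $\int F_k\dd P^m\geq\widehat W_1(G_P)-3/n$. By Hoeffding's inequality, $\widehat W_1(G_P)\geq w_A-\sigma\sqrt x$ except with probability $e^{-8x}$. Since $T\geq T_k-2^k\sigma$, we obtain $T\geq w_A-26\sigma\sqrt x$ with probability at least $1-2e^{-x}$.\qedhere
\end{enumerate}
\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Any average of uniform bags has expected welfare $w_A$. If $\sigma\geq1$, the claims are immediate because welfare has range at most one, and one bag suffices for the Monte Carlo version. Suppose $\sigma<1$.
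\begin{enumerate}
\item We prove (i). Condition on the fitting and scoring samples. The event $W(G^+)<W(\overline G)$ requires both $W(\widehat G)<W(\overline G)$ and $a_1-a_0>\sigma$. Under the first condition, $a_1-a_0$ averages $v$ independent variables in $[-1,1]$ with negative mean. The second then has probability at most $e^{-v\sigma^2/2}\leq n^{-2}$. The regret bound follows because welfare has range at most one.

\item We show that calibration meets the target. By the choice of $\lambda$,
\[
\min(T,a_1)-\sigma\leq\widehat W_2(G^+)\leq\max(T,a_0).
\]
Let $\delta=\max\{|a_0-W(\overline G)|,|a_1-W(\widehat G)|\}$. Affinity gives $|\widehat W_2(G^+)-W(G^+)|\leq\delta$ for every $\lambda\in[0,1]$. Hence
\begin{equation}\label{eq:sandwich}
-\{T-W(\widehat G)\}_+-\sigma-2\delta
\leq W(G^+)-T\leq\{W(\overline G)-T\}_++2\delta.
\end{equation}
Hoeffding's inequality gives $\Pp(\delta>u)\leq4e^{-2vu^2}$.

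\item We prove (ii) and (iii). Lemmas~\ref{lem:attain} and~\ref{lem:target} and \eqref{eq:sandwich} give $\E\{W(G^+)-T\}^2\leq C\sigma^2$. Together with $\V(T)\leq C\sigma^2$, this proves (ii). Next, take $u=\sigma\sqrt x$ in Lemma~\ref{lem:attain} and in the bound for $\delta$. The left side of \eqref{eq:sandwich} and Lemma~\ref{lem:target} give $\Pp\{W(G^+)<w_A-C\sigma\sqrt x\}\leq3e^{-x}$. Replacing $x$ by $3x$ proves (iii).

\item We define the Monte Carlo version. Since $|t_jf|\leq r$, each logarithm in \eqref{eq:F} lies in $[-r,r+1]$. Comparison with $J=\emptyset$ shows that a minimizing $J$ has $3|J|\log n\leq2r+1\leq3r$. There are at most $(m+1)^{r/\log n}\leq e^r$ such sets, and we keep only those.

Let $H=\lceil(ne^r)^{C_1}\rceil$ for a large universal $C_1$. Draw $H$ independent uniform bags, and use them in place of $\E_I$ in $\overline G$ and in each $T_k$. For each drawn bag, each level $j$, and each retained $J$, estimate the integral in \eqref{eq:F} from $H$ draws. This is possible because $\Lambda_J(s)$ has known mass and its normalization can be sampled. For each $k$, estimate the numerator and denominator of \eqref{eq:votes} from the same $H$ draws from $\Lambda^0$. Then calibrate as before. The number of calls is at most $(ne^r)^C$.

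\item We bound the Monte Carlo error. Consider the averages that estimate the integrals in \eqref{eq:F}, the averages of the exact values $e^{\eta_kF_k(S_I)}$, the averages in the numerator and denominator of each $W(\widehat G_k)$, and the average that estimates $W(\overline G)$. There are at most $5Hne^r$ of them. All integrands are bounded by $e^{2r}$ in absolute value. Those that enter a logarithm or a denominator are at least $e^{-2r}$. By Hoeffding's inequality, each average is within $n^{-2}e^{-2r}$ of its mean except with probability $2\exp(-Hn^{-4}e^{-8r}/2)$. For large $C_1$, all are this accurate except with probability $e^{-n}$, whatever the data.

On that event, each logarithm is accurate to $2n^{-2}$. Each $T_k$ is then accurate to $4n^{-2}/\eta_0\leq4\sigma/n\leq\sigma^2$, and so is $T$. Each $\omega_k$ is accurate to a factor $e^{2\sigma}$. Each $W(\widehat G_k)$ is accurate to $Cn^{-2}$. Thus $T$, $W(\widehat G)$, and $W(\overline G)$ are all accurate to $C\sigma$.

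Steps~1 and~2 apply unchanged to the approximations, which are independent of the calibration sample. Consequently \eqref{eq:sandwich} holds for the new output and the exact $T$, $\widehat G$, and $\overline G$, up to an extra $C\sigma$, except with probability $e^{-n}$. Since $T$ is bounded, the exception adds at most $Ce^{-n}\leq C\sigma^2$ to the second moment in Step~3. It adds at most $e^{-x}$ to the tail probability when $x\leq n$, and the tail claim is trivial for $x>n$. Step~3 therefore applies as well.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:utility}]
Jensen's inequality gives $\E\psi\{W(\overline G)\}\geq\E\psi[W\{A(S_1,\ldots,S_m)\}]$, as in Proposition~3 of \citet{bos}. Theorem~\ref{thm:main}(i) then gives the first claim. Parts (i) and (ii) give the bound on risk-aware regret.

For the CARA bound, let $\xi=w_A-W(G^+)$, so that $\E\xi\leq n^{-2}$. Write $e^y=\varphi(y)+\phi(y_+)$, where $\phi(y)=e^y-1-y$. The function $\varphi$ equals $e^y$ for $y\leq0$ and $1+y$ for $y>0$. It is increasing and has a $1$-Lipschitz derivative. Therefore
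\[
\E\varphi(\gamma\xi)\leq\varphi(\gamma\E\xi)+\tfrac12\gamma^2\V(\xi)\leq1+\gamma n^{-2}+C\gamma^2\sigma^2.
\]
Integrating the tail bound (iii) gives $\E\{\xi_+^2\exp(c\xi_+^2/\sigma^2)\}\leq C\sigma^2$ for a small universal $c>0$. Since $\gamma\xi_+\leq c\xi_+^2/\sigma^2+\gamma^2\sigma^2/(4c)$,
\[
\E\phi(\gamma\xi_+)\leq\tfrac12\gamma^2\E(\xi_+^2e^{\gamma\xi_+})\leq C\gamma^2\sigma^2e^{C\gamma^2\sigma^2}.
\]
Adding the two bounds gives $\log\E e^{\gamma\xi}\leq\gamma n^{-2}+C\gamma^2\sigma^2$. Finally, $W^\star-\CE_\gamma(A^+)=R(A)+\gamma^{-1}\log\E e^{\gamma\xi}$.
\end{proof}

\section{Proofs for Section 5}

\subsection{A common family of populations}

Each lower bound uses populations with three kinds of units.
\begin{itemize}
\item \emph{Affected} units have share $1/2$, with $X$ uniform on $[0,1/2)$. They have $Y(1)=-Y(0)\in\{-1/2,1/2\}$, so $\widetilde Y=2Y(1)$ is a sign with conditional mean $\tau(X)$.
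\item \emph{Marked} units have share $p\leq1/4$, with $X$ uniform on a set $\cE\subseteq[1/2,3/4)$.
\item \emph{Blank} units have share $1/2-p$, with $X$ uniform on $[3/4,1)$.
\end{itemize}
For marked and blank units, $Y(0)=Y(1)$ is uniform on $\{-1/2,1/2\}$ and independent of $X$. The function $W$ therefore does not depend on $p$. The density with respect to $\nu$ is at most $\max\{2,p/|\cE|\}$, where $|\cE|$ is Lebesgue measure.

\begin{lemma}[A steep response creates variance]\label{lem:info}
Fix $\tau$, $\cE$, and a possibly randomized algorithm on $n$ observations, with welfare $Z$. For $0\leq p_0<p_1\leq1/4$,
\[
\sup_{p_0\leq p\leq p_1}\V_p(Z)\geq\frac{(\E_{p_1}Z-\E_{p_0}Z)^2}{8n(\sqrt{p_1}-\sqrt{p_0})^2}.
\]
\end{lemma}

\begin{proof}
Given the kind of each unit, the law of the sample does not depend on $p$. Thus $\E_pZ$ is a polynomial in $p$. For $p>0$, its derivative is the covariance of $Z$ with the multinomial score, whose variance is $n\{1/p+1/(1/2-p)\}\leq2n/p$. By Cauchy--Schwarz, the derivative is at most $\{2n\V_p(Z)/p\}^{1/2}$ in absolute value. Integrate from $p_0$ to $p_1$.
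\end{proof}

The next lemma finds two nearby shares. At the lower share, the full sample falls at least $a$ marked units short of what one bag contains at the higher share.

\begin{lemma}[Two nearby shares]\label{lem:shares}
Suppose $C_0\leq m<n$ and $bm\geq C_0n$, with $C_0$ large. Let $\Delta=\max(n-m,\sqrt n)$ and $0<a\leq30\Delta/b$. There are $L>0$ and $0<p_0<p_1\leq1/4$ such that
\[
\Pp\{\operatorname{Bin}(n,p_0)>L\}\leq\tfrac1{64},\qquad
\Pp\{\operatorname{Bin}(m,p_1)<L+a\}\leq\tfrac1{64},
\]
and $n(\sqrt{p_1}-\sqrt{p_0})^2\leq C(n+a\Delta)/m$.
\end{lemma}

\begin{proof}
Set $\mu=an/\Delta$, $L=\mu+8\sqrt\mu$, and $y=(\sqrt{L+a}+8)^2$. Take $p_0=\mu/n$ and $p_1=y/m$. Since $L\leq(\sqrt\mu+4)^2$,
\[
\sqrt y\leq\sqrt\mu+12+\frac a{2\sqrt\mu}.
\]
We have $a\leq\mu\leq30n/b\leq30m/C_0$, so $p_1\leq1/4$ for large $C_0$. Chebyshev's inequality gives both probability bounds, because $y-8\sqrt y\geq L+a$. Finally, $1-\sqrt{m/n}\leq\Delta/n$, so
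\[
\sqrt m(\sqrt{p_1}-\sqrt{p_0})\leq12+\frac a{2\sqrt\mu}+\frac{\sqrt\mu\,\Delta}n
=12+\frac32\sqrt{\frac{a\Delta}n}.\qedhere
\]
\end{proof}

The first two constructions below use these lemmas in the same way. We put a prior on $(\tau,\cE)$ and specify a base learner that does not depend on $p$. We then verify two conditions:
\begin{equation}\label{eq:two}
\begin{gathered}
w_A\geq\tfrac{15}{64}\ \text{ at }p_1,\text{ for every }(\tau,\cE);\\
\text{the prior average of }\E_{p_0}Z_{A'}\text{ is at most }\tfrac3{128}.
\end{gathered}
\end{equation}
If the wrapper loses at most $1/16$ in expected welfare, some $(\tau,\cE)$ then has $\E_{p_1}Z_{A'}-\E_{p_0}Z_{A'}\geq1/8$. Lemmas~\ref{lem:info} and~\ref{lem:shares} give
\begin{equation}\label{eq:generic}
\sup_A\sup_{P\in\cP_b}\V_P(Z_{A'})\gtrsim\frac{m}{n+a\Delta}.
\end{equation}

\subsection{Sharp rates}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
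Steps~1--3 give three lower bounds. Steps~4 and~5 combine them with the upper bounds.
\begin{enumerate}
\item \emph{Too few spare observations.} Suppose $bm\geq C_0n$, so that $b\geq C_0$. We show that, for any budget,
\begin{equation}\label{eq:lb1}
\cV\gtrsim\min\left\{\frac mn,\frac{bm}{(n-m)^2}\right\}.
\end{equation}
Apply Lemma~\ref{lem:shares} with $a=30\Delta/b$. Put $\ell=\lceil b\rceil$ and $d=\lceil n/2+4\sqrt n+\ell L\rceil+8$. Draw $u$ uniformly from $\mathbb F_2^d$. Divide the affected interval into equal cells indexed by $\mathbf x\in\mathbb F_2^d$, and set $\tau=(-1)^{u\cdot\mathbf x}$ on cell $\mathbf x$. Divide the marked interval into equal cells indexed by $(\mathbf B,\mathbf z)\in\mathbb F_2^{\ell\times d}\times\mathbb F_2^\ell$. Let $\cE$ be the union of the cells with $\mathbf z=\mathbf Bu$. The density is at most $2^\ell\leq e^b$, and $W^\star=1/4$.

An affected unit reveals one linear equation for $u$, and a marked unit reveals $\ell$. Given the kinds of the units, the coefficient vectors are independent and uniform. The base learner solves the equations in its input. It returns the corresponding oracle policy if there is exactly one solution, and the constant $1/2$ otherwise.

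Consider $m$ observations at $p_1$. By Chebyshev's inequality and Lemma~\ref{lem:shares}, with probability at least $31/32$ they supply at least
\[
m/2-4\sqrt n+\ell(L+a)\geq d+5
\]
equations. Here we use $\ell a\geq30\Delta$. A union bound over nonzero vectors shows that this many equations fail to have full rank with probability at most $1/32$. Hence $w_A\geq15/64$.

Now consider $n$ observations at $p_0$. With probability at least $31/32$, they supply at most $n/2+4\sqrt n+\ell L\leq d-8$ equations. The posterior of $u$ is then uniform on at least $2^8$ solutions. Writing $W_u$ for welfare under $u$, Parseval's identity gives $\sum_uW_u(G)^2\leq1/16$ for every policy $G$. By Cauchy--Schwarz, its posterior mean welfare is at most $1/64$. The prior average of $\E_{p_0}Z_{A'}$ is thus at most $1/64+1/128$. This holds even if the wrapper knows $A$, because $A$ does not depend on $u$.

We have verified \eqref{eq:two}. Since $a\Delta\leq30(n-m)^2/b+n$, \eqref{eq:generic} gives \eqref{eq:lb1}.

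\item \emph{Too few calls.} Suppose the conditions of part~(i) hold and $\log M\leq n-m$. We show that
\begin{equation}\label{eq:lb2}
\cV\gtrsim\min\left\{\frac mn,\frac{bm}{(n-m)\log M}\right\}.
\end{equation}
Apply Lemma~\ref{lem:shares} with $a=4\log M/b$. Put $Q=\lfloor e^b\rfloor$ and $H=64n^2$. Since $b\geq C_0\log n$, we have $m/Q\leq e^{-b/2}$. Divide the affected interval into $H$ equal cells, and let $\tau$ be an independent fair sign on each. Divide the marked interval into $H$ equal blocks of $Q$ equal cells. Choose one \emph{key} cell uniformly in each block, independently, and let $\cE$ be the union of the keys. The density is at most $Q\leq e^b$.

The base learner now depends on $(\tau,\cE)$. It returns the oracle policy if its input meets at least $L+a$ distinct keys, and the constant $1/2$ otherwise. At $p_1$, two marked units in a bag share a block with probability at most $m^2/H\leq1/64$. Lemma~\ref{lem:shares} therefore gives $w_A\geq15/64$.

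At $p_0$, compare the actual run of the wrapper with a dummy run that has the same sample and seed, but receives the answer $1/2$ to every call. The dummy calls are functions of the sample and seed. Given these, the keys in blocks with no sample point remain independent and uniform. Suppose the sample has at most $L$ marked units. A dummy call can then meet $L+a$ keys only if $\lceil a\rceil$ of its records hit keys in distinct unobserved blocks. This has probability at most
\[
(m/Q)^{\lceil a\rceil}\leq e^{-ab/2}=M^{-2}.
\]
If no dummy call meets that many keys, the two runs coincide. They therefore differ with probability at most $1/64+1/M\leq1/32$.

The dummy output is independent of the signs in unobserved affected cells. Its prior mean welfare is thus at most $n/(4H)\leq1/128$. Welfare lies in $[-1/4,1/4]$, so the actual run has prior mean welfare at most $1/128+1/64$. This verifies \eqref{eq:two}. If $\Delta=n-m$, then $a\Delta=4(n-m)\log M/b$. Otherwise $\log M\leq\sqrt n$ and $a\Delta\leq n$. In both cases \eqref{eq:generic} gives \eqref{eq:lb2}.

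\item \emph{The logarithm.} For every $b\geq1$ and any budget, we show that
\begin{equation}\label{eq:lb3}
\cV\gtrsim(m\log m)/n^2.
\end{equation}
Let $d=\lfloor\log_2(m/6)\rfloor$ and $h=\frac18\sqrt{d/n}$. Draw $u$ uniformly from $\{-1,1\}^d$. Divide the affected interval into $d$ equal cells, and set $\tau=hu_i$ on cell $i$. Then $W^\star=h/4$. Divide the marked interval into $2^d$ equal cells, and let $\cE$ be the cell indexed by $u$. Take $p_0=0$ and $p_1=3/m$. For $p\leq p_1$, the density is at most two.

If its input contains marked units and they all lie in one cell, the base learner returns the oracle policy for that cell's index. Otherwise it returns $1/2$. At $p_1$, this gives $w_A\geq(1-e^{-3})h/4\geq15h/64$.

At $p_0$, the two sample laws that differ only in $u_i$ have divergence
\[
\frac n{2d}\,h\log\frac{1+h}{1-h}\leq\frac{2nh^2}d=\frac1{32}.
\]
By Pinsker's inequality, their total variation distance is at most $1/8$. If $G_i$ is the mean of the returned policy on cell $i$, the prior mean of $u_i(G_i-1/2)$ is therefore at most $1/16$. Since $W(G)=\frac h{2d}\sum_iu_i(G_i-1/2)$, the prior mean welfare is at most $h/32$. For large $C_0$, $n^{-2}\leq h/16$. Hence some $u$ has $\E_{p_1}Z_{A'}-\E_{p_0}Z_{A'}\geq h/8$. Lemma~\ref{lem:info} gives a variance of order at least $h^2m/n$, which is \eqref{eq:lb3}.

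\item \emph{Part (i).} The lower bound is \eqref{eq:lb1} if $\log M>n-m$, and \eqref{eq:lb2} otherwise. Both were proved with tolerance $1/16$.

For the upper bound, bagging with $n$ bags gives $\cV\lesssim m/n$ by \eqref{eq:bag}. This suffices if $\min(n-m,\log M)\leq b$. Otherwise both $n-m$ and $\log M$ exceed $C_0\log n$. Let $C_2$ be the exponent in the call bound of Theorem~\ref{thm:main}, and take $r=\min\{v,\log M/(2C_2)\}$. For large $C_0$, we have $r\geq1$ and $(ne^r)^{C_2}\leq M$. Also $v\asymp n-m$ and $r\asymp\min(n-m,\log M)$. The condition $bm\geq C_0n\log n$ gives $\bar b\lesssim b$ and $\log n\leq bm/r$. Thus $\sigma^2\lesssim bm/(vr)$, and Theorem~\ref{thm:main} gives the remaining upper bound.

\item \emph{Part (ii).} Constants may now depend on $\varepsilon$. If $n-m\geq3$, the upper bound follows from Theorem~\ref{thm:main} with $r=v$ and from \eqref{eq:bag}. If $n-m<3$, then $n<3/\varepsilon$ and \eqref{eq:bag} suffices. For the lower bound, \eqref{eq:lb3} gives $\cV\gtrsim(\log n)/n$. If $b\geq C_0/\varepsilon$, then \eqref{eq:lb1} also gives $\cV\gtrsim\min(1,b/n)$. If $b<C_0/\varepsilon$, then $b\lesssim\log n$ and the first bound is enough.\qedhere
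\end{enumerate}
\end{proof}

\end{document}
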